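# Which Facets of the Cut Polytope Survive in the Quadratic Linear Ordering Polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchheim, Wiegele, and Zheng proved that the quadratic linear ordering polytope is a face of a cut polytope. Each of its facets therefore comes from a facet of the cut polytope. We determine exactly when the converse holds for two large classes of inequalities.

The first class consists of all facets whose ordering variables form a forest on the elements to be ordered. All of them survive, apart from explicitly described triangle inequalities. This follows from an exact criterion that holds for polynomial objective functions of every degree $d\ge2$. For $d=2$, we show that the forest assumption cannot be dropped.

The second class consists of the cycle inequalities, for any set of product variables that includes those needed to express transitivity. We characterize the facet-inducing ones and separate them within the usual time bound for cycle separation. This answers a question of Buchheim, Wiegele, and Zheng.

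*Key words:* quadratic optimization; linear ordering; cut polytope; facets; separation

## 1. Introduction

A permutation of $\{1,\dots,n\}$ can be encoded by binary variables $x_{ab}$ that record whether $a$ precedes $b$. The quadratic linear ordering problem is to optimize a quadratic function of these variables. Crossing minimization in layered drawings, betweenness, and linear arrangement are special cases. Linearizing all products gives the polytope $\mathrm{QLO}(n)$.

Buchheim et al. (2010) proved that $\mathrm{QLO}(n)$ is a face of the polytope $P_n$ obtained by dropping transitivity. The latter is isomorphic to a cut polytope (De Simone 1990). Cutting planes for the maximum cut problem can thus be applied to ordering problems, but the theorem does not say which of them are strong. A facet of $P_n$ may meet $\mathrm{QLO}(n)$ in a face of much smaller dimension. Buchheim et al. suggested this as one cause of the long cutting-plane phases in their experiments. They asked for a characterization of the facet-inducing cycle inequalities and for a fast algorithm to separate them.

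The closest later work is that of Mallach (2024), who describes a subset of the odd-cycle inequalities that induces facets of $\mathrm{QLO}(n)$ and cannot be enlarged. When all products are linearized, triangles are the only chordless cycles, and we claim no novelty for what our results say about triangle inequalities in that model. Sanjeevi and Kianfar (2010) prove that several inequalities are facet-inducing for the projection to betweenness variables. Maksimenko (2014) shows that the Boolean quadric polytope on $m$ variables is a face of $\mathrm{QLO}(2m)$. This yields facets of a face, without determining their liftings. Semidefinite relaxations strengthened by valid inequalities are studied by Hungerländer and Rendl (2013) and Gaar et al. (2023).

In this paper, we strengthen the face theorem by deciding which facets it preserves. The *support graph* of an inequality is the graph on $\{1,\dots,n\}$ formed by the pairs whose variables occur in it. We prove that every non-triangle facet of $P_n$ whose support graph is a forest induces a facet of $\mathrm{QLO}(n)$. Hence every non-triangle facet of a cut polytope on at most $n$ nodes, known or not, gives facets of $\mathrm{QLO}(n)$ without any lifting coefficients. More generally, Theorem 1 gives a necessary and sufficient condition for forest-supported facets in every degree $d\ge2$.

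For sparse objective functions, only some products are linearized, and long chordless cycles appear. Theorem 2 characterizes the facet-inducing cycle inequalities, whatever their support graph, in every model that contains the products needed for transitivity. Theorem 3 provides the separation algorithm.

Our main tool is the change of a function when two neighboring elements are swapped. Such jumps, and the fact that they lower the degree, go back to the work of Varchenko and Gelfand (1987) on hyperplane arrangements. We also use the orders obtained by flipping the nodes of a binary tree, which Baumann et al. (2010) connected with cut polytopes. What we need of both ideas is proved below.

The polyhedral results are proved in §2, for forests in §2.1 and for cycles in §2.2. Separation is treated in §3. We report no computational experiments.

## 2. Polyhedral Results

Let $n\ge3$ and put $s_{ab}=2x_{ab}-1=-s_{ba}$. The points of the cube $\{\pm1\}^{\binom n2}$ are the tournaments on $\{1,\dots,n\}$, and the permutations are the transitive ones.

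For $d\ge2$, associate with each tournament the values of all multilinear monomials of degree $1,\dots,d$. Let $P_{n,d}$ be the convex hull of these vectors, and let $\mathrm{LO}_d(n)$ be the convex hull of those belonging to permutations. Up to an affine change of coordinates, $P_{n,2}=P_n$ and $\mathrm{LO}_2(n)=\mathrm{QLO}(n)$.

To describe sparse quadratic models, we call a graph $G=(V,E)$ *admissible* if

- its nodes are the unordered pairs of elements and a *root* $0$;
- the root is adjacent to all other nodes; and
- any two pairs with a common element are adjacent.

Edges between disjoint pairs are arbitrary. Put $s_0=1$, and fix a direction for each pair. The vectors $(s_us_v)_{uv\in E}$ of all tournaments span the cut polytope of $G$. Those of the permutations span a polytope $\mathrm{QLO}(G)$, which is $\mathrm{QLO}(n)$ if $G$ is complete.

The polynomial $1+s_{ab}s_{bc}+s_{bc}s_{ca}+s_{ca}s_{ab}$ equals $4$ if the triple $a,b,c$ is cyclic, and $0$ otherwise. Hence $\mathrm{LO}_d(n)$ is a face of $P_{n,d}$, and $\mathrm{QLO}(G)$ is a face of the cut polytope of $G$. This is the argument of Buchheim et al. (2010).

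We identify a valid inequality with its slack $f\ge0$, regarded as a function on the vertices of the polytope in question. We use the standard facet criterion:

**(F)** A nonzero slack $f$ induces a facet if and only if every affine function of the coordinates that vanishes at all zeros of $f$ agrees, on the vertices, with a multiple of $f$.

Let $\varphi$ be a function on the linear orders of a finite set. It has *degree at most $e$* if it is given by a polynomial of degree at most $e$ in the variables $s_{ab}$. Merge two elements $a,b$ into one. For an order $\tau$ of the smaller set, let $\tau^{ab}$ arise by replacing the merged element by $a$ followed immediately by $b$. The *jump* of $\varphi$ is
$$\partial_{ab}\varphi(\tau)=\varphi(\tau^{ab})-\varphi(\tau^{ba}).$$

**Lemma 1.** *(a) If $\varphi$ has degree at most $e$, then $\partial_{ab}\varphi$ has degree at most $e-1$, and is zero if $e=0$.*

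*(b) Let $\Gamma$ be a graph on the elements. If $\partial_{ab}\varphi=0$ for all nonadjacent $a,b$, then $\varphi(\tau)$ depends only on the orientation of $\Gamma$ induced by $\tau$.*

*Proof.* For (a), write $\varphi=A_0+s_{ab}A_1$, where $A_0$ and $A_1$ do not involve $s_{ab}$. The jump is $2A_1$ with $a$ and $b$ identified.

For (b), take two orders that induce the same orientation. One can be turned into the other by repeatedly swapping two neighboring elements on which they disagree. Such elements are nonadjacent in $\Gamma$. □

### 2.1. Inequalities Supported on Forests

Let $\Gamma$ be a connected loopless multigraph on $m\ge2$ nodes, with an acyclic orientation $o$. Two adjacent nodes form a *cover* if no directed path of length at least two joins them. The covers form a connected spanning graph, because a longest directed path between the ends of an edge consists of covers.

Merging a cover and deleting the edges between its two nodes leaves an acyclic orientation. Repeat this until one node remains, and let $E_i$ be the set of edges deleted in step $i$. We call $E_1,\dots,E_{m-1}$ a *contraction partition* of the edges. In the next lemma, two parallel edges count as a cycle.

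**Lemma 2.** *(a) For each contraction partition, there are orders $\tau(t)$ of the nodes, $t\in\{\pm1\}^{m-1}$, with the following properties. The order $\tau(t)$ induces the orientation obtained from $o$ by reversing all classes $E_i$ with $t_i=-1$. As a function of $t$, each $s_{ab}(\tau(t))$ is a single coordinate or its negative.*

*(b) If an edge set $\Delta$ contains some but not all edges of a cycle of $\Gamma$, then there is a contraction partition for which $\Delta$ is not a union of classes.*

*Proof.* For (a), suppose step $i$ merges the node sets $U$ and $W$, with $E_i$ directed from $U$ to $W$. Concatenate the orders already built for $U$ and $W$, putting $U$ first exactly if $t_i=1$. Both properties follow.

For (b), color the edges according to membership in $\Delta$ and use induction on $m$. Parallel edges always end up in the same class, so we are done if two of them have different colors. This covers the case $m=2$.

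Otherwise, let $Z$ be a shortest two-colored cycle. It has length at least three. No edge joins two nonconsecutive nodes of $Z$, since such an edge would create a shorter two-colored cycle. It suffices to find a cover whose merging leaves a two-colored cycle.

If some cover has a node outside $Z$, then $Z$ survives its merging. If not, every cover consists of the ends of an edge of $Z$, and there are at least $m-1\ge2$ covers. At most one edge of $Z$ is the only one of its color on $Z$. Merge a cover other than the ends of this edge. The remaining edges of $Z$ form a two-colored cycle. □

**Theorem 1.** *Let $d\ge2$. Let $f\ge0$ induce a facet of $P_{n,d}$, and suppose that its support graph is a forest. Then $f\ge 0$ induces a facet of $\mathrm{LO}_d(n)$ if and only if the following holds:*

**(B)** *For any two distinct edges $ab$ and $bc$ of the support graph, $f$ is positive at some permutation that places $b$ between $a$ and $c$.*

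*Proof.* Extend the support graph to a spanning tree $T$. We regard $f$ as a function of the orientation of $T$. Every such orientation is induced by a permutation, so $f$ is nonzero on $\mathrm{LO}_d(n)$. Note that $b$ lies between $a$ and $c$ exactly if $s_{ab}=s_{bc}$. If (B) holds, then it holds for all pairs of meeting edges of $T$, because an edge outside the support graph can be reversed without changing $f$.

*Necessity.* Suppose $f$ vanishes whenever $s_{ab}=s_{bc}$. Write
$$f=A_0+s_{ba}A_1+s_{bc}A_2+s_{ba}s_{bc}A_3,$$
where the $A_i$ involve neither variable. Substituting $s_{bc}=-s_{ba}$ gives $A_0=A_3$ and $A_1=A_2$. Thus
$$f=(s_{ba}+s_{bc})\,h,\qquad h=A_1+s_{ba}A_3,\qquad \deg h\le d-1. \tag{1}$$

Consider $g=(s_{ba}+s_{ac})h$, which has degree at most $d$. At a permutation, $g$ equals $f$ if $a$ lies between $b$ and $c$, and equals zero otherwise. So $g$ vanishes at the zeros of $f$.

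Take an orientation of $T$ with $f>0$. No directed path joins $a$ and $c$, so this orientation is induced by permutations with either order of $a$ and $c$. We have $g=f>0$ for one of these orders and $g=0$ for the other. By (F), $f$ does not induce a facet.

*Sufficiency.* Assume (B). Let $g$ be a nonzero function of degree at most $d$ on the permutations that vanishes at the zeros of $f$.

Consider a partition $X$ of $\{1,\dots,n\}$ in which no block contains an edge of $T$, and put $r=n-|X|$. Merging each block turns $T$ into a connected loopless multigraph $T/X$ with the same edges. Every order of the blocks induces an orientation of $T$. A *witness on $X$* is a nonzero function of degree at most $d-r$ on the orders of the blocks that vanishes whenever $f$ vanishes at the induced orientation.

The function $g$ is a witness on the partition into singletons. By Lemma 1(a), the jump of a witness at two nonadjacent blocks is either zero or a witness on the coarser partition. Starting from $g$, take nonzero jumps of this kind for as long as possible. We obtain a witness $\varphi$ on some partition $X$. By Lemma 1(b), $\varphi$ depends only on the orientation of $\Gamma=T/X$.

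Fix an acyclic orientation $o$ of $\Gamma$ with $\varphi(o)\ne0$. For each edge $e$ of $T$, let $\sigma_e$ be its variable, signed so that $\sigma_e=1$ at $o$. Take any contraction partition $E_1,\dots,E_{m-1}$ for $(\Gamma,o)$, where $m=|X|$. Choose $e_i\in E_i$ and define
$$h^*=\varphi\big(\tau(\sigma_{e_1},\dots,\sigma_{e_{m-1}})\big)\prod_{i=1}^{m-1}\ \prod_{e\in E_i\setminus\{e_i\}}\frac{\sigma_e+\sigma_{e_i}}2. \tag{2}$$
By Lemma 2(a), the first factor is a polynomial of degree at most $d-r$ in the variables of $T$. There are $(n-1)-(m-1)=r$ further factors, so $\deg h^*\le d$.

Let $K$ be the set of orientations obtained from $o$ by reversing some classes. Then $h^*=0$ outside $K$, and $h^*=\pm\varphi$ on $K$. Hence $h^*$ vanishes at every tournament at which $f$ vanishes, while $h^*(o)\ne0$. Since $f$ induces a facet of $P_{n,d}$, the polynomial $h^*$ is a nonzero multiple of $f$. In particular,
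$$f\text{ vanishes outside }K,\text{ for every choice of the contraction partition.} \tag{3}$$

Suppose that $r>0$. Take a shortest nontrivial path in $T$ whose ends lie in the same block. Its edges form a cycle of $\Gamma$, so the path is not directed in $o$. It therefore has consecutive edges $ab$, $bc$ with $s_{ab}\ne s_{bc}$ at $o$.

By (B), there is an orientation $o'$ of $T$ with $f(o')>0$ and $s_{ab}=s_{bc}$. The set $\Delta$ of edges on which $o$ and $o'$ differ contains exactly one of $ab$ and $bc$. By Lemma 2(b), some contraction partition has $o'\notin K$. This contradicts (3).

Thus $r=0$ and $\varphi=g$. All classes are singletons, so (2) gives $h^*=g$ on the permutations. Hence $g$ is a multiple of $f$, and (F) applies. □

In the quadratic case, condition (B) rarely fails. A *literal* is an ordered pair $ab$, with value $s_{ab}$ and negation $\overline{ab}=ba$, or one of the symbols $0$ and $\bar0$, with values $1$ and $-1$. Each literal sits on a pair or on the root. Up to a positive factor, the slack of a *triangle inequality* is the indicator of $s_u=s_v=s_w$, for literals $u,v,w$ on three distinct nodes.

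**Corollary 1.** *Let $f\ge0$ induce a facet of $P_n$ whose support graph is a forest. If it is not a triangle inequality, then it induces a facet of $\mathrm{QLO}(n)$. If it is a triangle inequality, then it does so exactly if its non-root literals, read as arcs, form disjoint directed paths.*

*Proof.* Suppose (B) fails. Then (1) holds with $h$ affine. Put $u=ba$ and $v=bc$. The function $f$ vanishes if $s_u\ne s_v$. If $s_u=s_v$, then
$$f=2s_uh=\alpha+\sum_w\beta_ws_us_w,$$
where $w$ ranges over the root and the pairs other than those of $u$ and $v$.

The products $s_us_w$ take all sign patterns on the tournaments, so $\alpha\ge\sum_w|\beta_w|$. Hence $f$ is a nonnegative combination of the indicators of $s_u=s_v=\pm s_w$. By (F), it is a multiple of one of them, so it is a triangle inequality.

For a triangle inequality, (B) says that any two of its arcs that meet do so head to tail. In a forest, this means that the arcs form disjoint directed paths. □

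Facets of the cut polytope of a complete graph are preserved by switching and by zero-lifting to larger complete graphs (Deza and Laurent 1997). We may therefore take any non-triangle facet of a cut polytope on at most $n$ nodes. Assign its nodes injectively to the root and to the arbitrarily directed edges of any spanning tree on $\{1,\dots,n\}$. By Corollary 1, the result is a facet of $\mathrm{QLO}(n)$.

As an example, let $y_1,\dots,y_m$ be variables $x_{ab}$ on distinct pairs, and let $t=\sum_iy_i$. The clique inequalities
$$(t-\alpha)(t-\alpha-1)\ge0,\qquad \alpha\in\{1,\dots,m-2\}, \tag{4}$$
induce facets of $P_n$ (Padberg 1989). They induce facets of $\mathrm{QLO}(n)$ whenever $m\ge4$ and the pairs form a forest. The same inequalities show that the assumption of Theorem 1 is needed.

**Proposition 1.** *Let $H$ be a graph on $\{1,\dots,n\}$ that has at least four edges and is not a forest. Then some facet of $P_n$ with support graph contained in $H$ satisfies (B) but does not induce a facet of $\mathrm{QLO}(n)$.*

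*Proof.* Choose a cycle in $H$, and add one further edge if it is a triangle. This gives $m\ge4$ edges. Direct the corresponding variables $y_1,\dots,y_m$ so that $y_1$ lies on the cycle and the two cyclic orientations of the cycle are $(1,0,\dots,0)$ and $(0,1,\dots,1)$. Every $y$ that avoids these two patterns comes from a permutation.

Let $f=(t-1)(t-2)$. It is positive at the all-ones vector and at each vector with a single zero in a position $j\ne1$. These vectors come from permutations. For any $i\ne j$, they realize both $y_i=y_j$ and $y_i\ne y_j$, so (B) holds.

The function $g=y_1(2-t)$ vanishes at every permutation with $f=0$. At $y=0$ we have $g=0$ and $f=2$, while $g\ne0$ at the all-ones vector. Hence $g$ is not a multiple of $f$. □

### 2.2. Cycle Inequalities

Fix an admissible graph $G$, and put $\delta(u,v)=(1-s_us_v)/2$ for literals $u,v$. A *signed cycle* is a sequence of literals $C=(u_0,\dots,u_k)$, with $k\ge3$ and $u_k=\bar u_0$, such that the nodes of $u_0,\dots,u_{k-1}$ form a cycle of $G$ in this order. We disregard the starting point, the direction of traversal, and simultaneous negation.

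Two consecutive literals form a *link*, which is *broken* if their values differ. The number of broken links is always odd, so
$$f_C=\sum_{i=1}^k\delta(u_{i-1},u_i)-1\ge0.$$
These are the cycle inequalities of Barahona and Mahjoub (1986).

A link is *straight* if its literals are $ab$ and $bc$. It is *bent* if its literals have a common tail or a common head. Otherwise it is *loose*. The *shortcut* of a link on the pairs $\{a,b\}$ and $\{b,c\}$ is the pair $\{a,c\}$.

Let $B^b_{ac}$ be the indicator that $b$ lies between $a$ and $c$. On a bent link with these pairs, $\delta=B^b_{ac}$. On a straight one, $\delta=1-B^b_{ac}$. The identity $B^a_{bc}+B^b_{ac}+B^c_{ab}=1$ gives
$$\delta(ab,bc)=\delta(ab,ac)+\delta(ac,bc). \tag{5}$$

We use two operations on signed cycles.

- If the shortcut of a straight link $(ab,bc)$ is not on $C$, we may *subdivide* the link by inserting $ac$. Both new links are bent, and $f_C$ is unchanged by (5).
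- If $G$ has a chord joining the nodes of $u_0$ and $u_j$, we may *split* $C$ into $C_1=(u_0,\dots,u_j,\bar u_0)$ and $C_2=(u_0,u_j,\dots,u_k)$. Then $f_C=f_{C_1}+f_{C_2}$.

A signed cycle is *local* if its nodes are the three pairs of a three-element set. It is *null* if, in addition, all its links are bent. Finally, $C$ is *clean* if

1. it is chordless and not local; and
2. the shortcut of each straight link is adjacent in $G$ neither to a node of $C$ outside that link nor to the shortcut of another straight link.

Let $\mu(C)$ be the average of $f_C$ over all permutations.

**Lemma 3.** *(a) If all links of a chordless signed cycle are bent, then its nodes are the edges of an odd cycle on the elements.*

*(b) The number $\mu(C)$ is a nonnegative multiple of $1/6$. It is zero exactly if $C$ is null.*

*Proof.* For (a), consecutive pairs meet and nonconsecutive ones are disjoint. So the pairs form a cycle, or a star with three edges. In a star, bent links preserve the property of pointing toward the center, which contradicts $u_k=\bar u_0$. On a cycle, each bent link reverses the sense of rotation, so $k$ is odd.

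For (b), the average of $\delta$ is $1/3$, $1/2$, and $2/3$ on bent, loose, and straight links, respectively. Thus $\mu(C)=0$ exactly if $C$ has three links, all bent. Now apply (a). □

**Lemma 4.** *If splitting $C$ at a chord gives two cycles that are not null, then $f_C$ does not induce a facet of $\mathrm{QLO}(G)$.*

*Proof.* Suppose it does. By (F), both $f_{C_1}$ and $f_{C_2}$ are positive multiples of $f_C$. The two cycles share only the ends of the chord. So $f_C$ has zero jump at every other pair. By Lemma 1(b), it depends only on the variables at the ends of the chord.

Consequently, $f_C$ is a nonnegative combination of the four functions $(1\pm s_p)(1\pm s_q)$, for two pairs $p,q$ adjacent in $G$. Here, if the chord joins the root to $p$, we take any pair $q$ that meets $p$. By (F), $f_C$ is a positive multiple of one of these four functions.

If the chord contains the root, this is impossible because $f_C$ depends on $s_p$ alone. Otherwise, one of $C_1,C_2$ avoids the root. Then $f_C$ is invariant under reversal of the permutation, but none of the four functions is. □

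**Lemma 5.** *Let $C$ be chordless, and neither null nor clean. Then $f_C$ does not induce a facet of $\mathrm{QLO}(G)$. Moreover, $f_C=f_{C_1}+f_{C_2}$ for two signed cycles that are not null and have at most one node more than $C$.*

*Proof.* Suppose $C$ is local. Bent links reverse the sense of rotation and straight links preserve it, so exactly one link is bent. If its pairs meet in $b$, then
$$f_C=2B^b_{ac}=2x_{ab}x_{bc}+2x_{cb}x_{ba}.$$
The summands are not proportional. They are the slacks of $(ab,cb,0,ba)$ and $(cb,ab,0,bc)$.

Otherwise, condition 2 fails for the shortcut $w$ of some straight link. Since $C$ is chordless and not local, no shortcut lies on $C$. If $w$ is adjacent to a node of $C$ outside its link, subdivide the link and split at the resulting chord. If not, then $w$ is adjacent to the shortcut of another straight link. Subdivide both links and split at the chord between the two shortcuts.

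In either case, each piece contains $w$ and exactly one node of its link. Hence neither piece is local, and Lemma 4 applies. The bound on the lengths follows because at most two nodes were inserted before splitting. □

To study clean cycles, we first remove the special role of the root. Add two new elements, and identify the literal $0$ with the ordered pair $(n+1,n+2)$. An expression $c_0+\sum_{uv\in E}c_{uv}s_us_v$ then defines a function on the orders of $n+2$ elements. Its value is the old value at the induced order of $\{1,\dots,n\}$, reversed if $n+2$ precedes $n+1$. Thus neither vanishing at the zeros of $f_C$ nor being a multiple of $f_C$ is affected. Every node of $G$ is now a pair.

Let $C$ be clean. Let $H$ be the graph on the $n+2$ elements whose edges are the nodes of $C$. Let $\hat H$ arise from $H$ by adding the shortcuts of the straight links. We record three facts.

**(i)** *Any two meeting edges of $H$ form a link. The shortcuts of straight links are pairwise disjoint, and their ends are leaves of $H$.* This follows from cleanness, because meeting pairs are adjacent in $G$.

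**(ii)** *The graph $H$ has no triangle, and $\hat H$ has no 4-cycle. In particular, distinct links have distinct shortcuts, none of which lies in $H$.* Indeed, a cycle in $H$ must use all nodes of the chordless cycle $C$. It is not a triangle, since $C$ is not local. It has no leaves, so all links are bent by (i), and its length is odd by Lemma 3(a). By (i), the only cycle of $\hat H$ through an added edge is the triangle of its link.

For each link $\ell$, exactly two orientations $\pm o_\ell$ of $H$ have $\ell$ as their only broken link. The zeros of $f_C$ are the orders that induce one of these orientations. Call two elements *comparable* if a directed path joins them.

**(iii)** *Each $o_\ell$ is acyclic. Its comparability graph is $\hat H$ if $\ell$ is loose, $\hat H$ minus the shortcut of $\ell$ if $\ell$ is straight, and $\hat H$ plus the shortcut of $\ell$ if $\ell$ is bent.* Indeed, a path of two edges is directed exactly if its link is straight and unbroken, or bent and broken. By (i), both links on a path of three edges are bent. They are not both broken, so no such path is directed.

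**Lemma 6.** *Let $C$ be clean, and let $p$ be a pair that is not an edge of $\hat H$. Merge the two elements of $p$. Let $L=\sum_q\lambda_qs_q$ be a linear form on the orders of the resulting set. If $L$ vanishes at all orders that induce one of the orientations $\pm o_\ell$, then all $\lambda_q$ are zero.*

*Proof.* First let $q$ be a nonadjacent pair of $H/p$. It suffices to find an $o_\ell$ that remains acyclic when both $p$ and $q$ are merged. A compatible order of the twice-merged set can then be expanded in two ways that differ only in $s_q$, which gives $\lambda_q=0$.

Let $U$ be the set of the three or four original elements involved in $p$ and $q$. If $|U|=3$, we need its elements to be pairwise incomparable. If $|U|=4$, we need each of $p$ and $q$ to be an incomparable pair, and all comparabilities between $p$ and $q$ to point the same way.

Call a link *harmless* unless it is bent and its shortcut is contained in $U$. A harmless link exists: if all links are bent, then $H$ is a cycle of length at least five, and the shortcuts cover all its nodes. If $\ell$ is harmless, then by (iii) all comparable pairs of $o_\ell$ within $U$ are edges of $\hat H$.

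Suppose $|U|=3$. Then $U$ contains no edge of $H$, and by (i) it contains at most one edge of $\hat H$. If there is such an edge, take the straight link whose shortcut it is. Otherwise take any harmless link.

Suppose $|U|=4$ and $q=\{a,c\}$ is the shortcut of a straight link $\ell=(ab,bc)$. In $o_\ell$, the elements $a$ and $c$ are comparable only to $b$, and in the same direction. The pair $p$ is incomparable, so $o_\ell$ works.

In the remaining case, $|U|=4$ and neither $p$ nor $q$ lies in $\hat H$. All edges of $\hat H$ within $U$ join $p$ to $q$. By (ii), they form a path, possibly empty, or consist of two disjoint edges.

- Suppose they form a path. The ends of two consecutive edges form $p$ or $q$, and are thus nonadjacent in $\hat H$. By (i), these two edges form a bent link of $C$, which is not harmless. For harmless $\ell$, all such links are unbroken in $o_\ell$. So all edges of the path point the same way between $p$ and $q$.
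- Suppose they are disjoint edges $e,e'$, and one of them is the shortcut of a straight link $\ell$. Then only one comparability remains within $U$ in $o_\ell$.
- Suppose they are disjoint edges $e,e'$ of $H$. Both links $\ell,\ell'$ at the node $e$ of $C$ are harmless, since no edge of $H$ within $U$ meets $e$. Reversing $e$ turns $o_\ell$ into $\pm o_{\ell'}$. In one of these orientations, $e$ and $e'$ point the same way between $p$ and $q$.

We have shown that $L$ involves only edges of $H/p$. Suppose $p$ is not a shortcut. Then the edges of $H$ remain distinct in $H/p$, and by (iii) every $o_\ell$ remains acyclic. Reversing a single edge turns the orientation belonging to one of its links into an orientation belonging to the other. Since $L$ vanishes at both, the coefficient of this edge is zero.

Finally, suppose $p$ is the shortcut of a link $\ell_0$, which is necessarily bent. The two literals of $\ell_0$ become identical, and every $o_\ell$ with $\ell\ne\ell_0$ remains acyclic. The same argument applies to the cyclic sequence of the remaining $k-1\ge2$ variables and links. □

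**Theorem 2.** *Let $G$ be admissible. The inequality $f_C\ge0$ induces a facet of $\mathrm{QLO}(G)$ if and only if $C$ arises from a clean cycle by subdividing a possibly empty set of straight links. In particular, a chordless cycle induces a facet exactly if it is clean.*

*Proof.* *Necessity.* We use induction on the length of $C$. If $C$ is chordless, the claim follows from Lemmas 3(b) and 5.

If $C$ has a chord, then one piece of the split is null by Lemma 4. This means that $C$ arises from the other piece $C'$ by subdividing a straight link, so $f_{C'}=f_C$. By induction, $C'$ is a subdivision of a clean cycle. Subdividing creates only bent links, so $C$ is a subdivision of the same clean cycle.

*Sufficiency.* We may assume that $C$ is clean. By Lemma 3(b), $f_C$ is nonzero. Let $g$ be an affine function of the coordinates that vanishes at the zeros of $f_C$. On the orders of $n+2$ elements, write
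$$g=c_0+\sum_{\{p,q\}:\,p\cap q=\emptyset}\alpha_{p,q}\,s_ps_q+\sum_{b,\{a,c\}}\beta^b_{ac}B^b_{ac},$$
where $\alpha_{p,q}=0$ unless $pq\in E$. For a pair $p=ij$, denote the merged element by $*$. Then
$$\partial_{ij}g=2\sum_{q:\,q\cap p=\emptyset}\alpha_{p,q}\,s_q+\sum_{l\ne i,j}\big(\beta^j_{il}-\beta^i_{jl}\big)s_{*l}.$$

If $p\notin\hat H$, this linear form satisfies the hypothesis of Lemma 6, because both orders compared in the jump are zeros of $f_C$. Therefore,
$$\alpha_{p,q}=0\ \text{ for all }q,\qquad \beta^j_{il}=\beta^i_{jl}\ \text{ for all }l,\qquad\text{whenever }p=ij\notin\hat H. \tag{6}$$

Let $\hat C$ arise from $C$ by subdividing all straight links. Its nodes are the edges of $\hat H$. By (6), a nonzero $\alpha_{p,q}$ belongs to two disjoint edges of $\hat H$ that are adjacent in $G$. Since $C$ is clean, these form a loose link of $\hat C$.

Next consider the three betweenness terms of a triple, and recall that its three indicators sum to one.

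- If the triple contains at most one edge of $\hat H$, its three coefficients are equal by (6). It contributes a constant.
- If it contains exactly two edges, they form a bent link of $C$. By (6), the triple contributes a constant plus a multiple of the function $\delta$ of that link.
- If it contains three edges, it belongs to a straight link. It contributes a constant plus a combination of the functions $\delta$ of the two links that replace it in $\hat C$.

Hence
$$g=c_1+\sum_{(u,v)\text{ link of }\hat C}\lambda_{uv}\,\delta(u,v).$$
Each link of $\hat C$ is the only broken link of $\hat C$ at some zero of $f_C$. For the two links replacing a straight link $\ell$, this holds because the ends of its shortcut are incomparable in $o_\ell$ and can be ordered either way. It follows that $\lambda_{uv}=-c_1$ for every link. Thus $g=-c_1f_{\hat C}=-c_1f_C$, and (F) applies. □

The answer depends on which products are present. For example, the signed cycle $(ab,bc,be,ba)$, on four distinct elements, gives
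$$B^b_{ac}\le B^b_{ae}+B^b_{ce}.$$
This inequality induces a facet exactly if the product $x_{ac}x_{be}$ is not a variable of the model. If $G$ is complete, the clean cycles are the nonlocal triangles without straight links.

## 3. Solution Methods

The decompositions in §2.2 are constructive. They allow us to turn any violated cycle inequality into a violated facet-inducing one.

**Theorem 3.** *Let $G=(V,E)$ be admissible, and let $z$ lie in the affine hull of $\mathrm{QLO}(G)$. With $O(|V||E|)$ arithmetic operations, one can find a facet-inducing cycle inequality violated by $z$, or verify that $z$ satisfies all cycle inequalities.*

*Proof.* We first apply the method of Barahona and Mahjoub (1986). Every edge of $G$ lies in a triangle, so each function $\delta(u,v)$ is half the sum of two triangle slacks. If one of these functions is negative at $z$, we obtain a violated triangle inequality.

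Otherwise, use their values as lengths in the graph on the literals, and compute a shortest path from $u$ to $\bar u$ for each $u$. This yields a violated signed cycle $C$, if one exists. The cost is $O(|V|(|E|+|V|\log|V|))$. This is $O(|V||E|)$, since admissibility gives $|E|=\Omega(|V|^{3/2})$.

A violated cycle is not null. While $C$ is not clean, write $f_C=f_{C_1}+f_{C_2}$ as follows: split at a chord if there is one, and use Lemma 5 otherwise. The identity holds on all permutations, and hence at $z$. So at least one of the two pieces is violated, and we replace $C$ by it. Each step takes $O(|E|)$ operations, by marking the nodes of $C$ and the relevant shortcuts and scanning the edges of $G$.

To bound the number of steps, consider the nonnegative potential $12\mu(C)+|C|$, where $|C|$ is the number of nodes. Initially it is at most $9|V|$. Splitting at a chord shortens the cycle and does not increase $\mu$. A step using Lemma 5 adds at most one node and, by Lemma 3(b), decreases $\mu$ by at least $1/6$. So the potential drops by at least one in each step.

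After $O(|V|)$ steps we reach a violated clean cycle. It induces a facet by Theorem 2. □

In particular, within the affine hull of $\mathrm{QLO}(G)$, the clean cycles imply all cycle inequalities. Every facet of the cycle relaxation is therefore defined by an inequality that also induces a facet of $\mathrm{QLO}(G)$. A branch-and-cut algorithm that separates only clean cycles attains the full cycle bound.

In bipartite crossing minimization, ordering variables are introduced only within each layer. The characterization and the replacement procedure carry over to this model, provided that each layer has at least three elements. To see this, add the pairs between layers, with only the edges required by admissibility. Shortcuts stay within their layer, so cleanness is unchanged. Criterion (F) for the larger model implies it for the smaller one, which gives sufficiency. The decompositions used for necessity and for separation can all be carried out within the smaller model.
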